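# When a Uniform Fare Is Not a Compromise: Sharp Thresholds for Price Differentiation in Vehicle Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (2026) shows that, with two locations and one vehicle, slightly relaxing a uniform fare lowers one fare, raises the other, and leads to one of five sign regimes. We determine how far these conclusions extend, keeping linear demand, zero travel times, and no repositioning. Section 1 treats arbitrary networks with $K$ vehicles, one fare per location, and destinations that do not depend on fares. Let $\beta$ be the ratio of the largest to the smallest maximum valuation. Differentiation can raise every fare if and only if $\beta>K/(K-1)$. It can hurt riders at every location if and only if $\beta>1+1/(2K)$. It can lower every fare if and only if $\beta$ exceeds an explicit number of size $1+(1+o(1))2^{-K-2}$. The impossibility results hold at every fairness level, and the matching examples use two locations and trips that return to their origin. Section 2 proves the queueing inequality behind these bounds: in a closed network of exponential single-server stations, the $K$-th power of the cycle time is supermodular, and no smaller positive power is. Section 3 returns to Kim's two-location network. There, a little differentiation can raise both fares if and only if $K\ge3$, can lower both if and only if $K\ge4$, and admits a sixth regime if and only if $K\ge4$. There is never a seventh.

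**Notation.** There are $N\ge2$ locations and $K\ge1$ vehicles. Customers reach location $i$ as a Poisson process of rate $\Lambda_i>0$, with valuations uniform on $[0,b_i]$. A fare $p_i\in[0,b_i]$ therefore gives the demand rate $\lambda_i=\Lambda_i(1-p_i/b_i)$. The *valuation ratio* is $\beta:=\max_i b_i/\min_i b_i$. As in Kim (2026), $\mathcal R$ is revenue, $S_i$ is consumer surplus per arrival at $i$, and $\mathcal W=\mathcal R+\sum_i\Lambda_iS_i$ is welfare. We write $h_k(x)$ for the sum of all monomials of degree $k$ in $x_1,\dots,x_N$, with $h_k=0$ for $k<0$. Products and inequalities of vectors are coordinatewise, and $\mathbf 1$ is the vector of ones.

## 1 Price differentiation on a network

A uniform fare is usually seen as a compromise between places where the platform would charge more and places where it would charge less. Proposition 1.1 of Kim (2026) confirms this view for small relaxations of the one-vehicle benchmark of Elmachtoub and Kim (2026). Does it survive with more vehicles and more locations? Or can a uniform fare be too high everywhere, or too low everywhere?

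In independent markets with concave profits, the uniform price lies between the discriminatory prices (see Schmalensee, 1981). All prices can move in one direction when profits are not concave (Nahata et al., 1990) or demands are interdependent (Layson, 1998), and economies of scale can make discrimination a Pareto improvement (Hausman and MacKie-Mason, 1988). So the qualitative possibility is known. Here the markets interact only through a shared fleet, and we find exactly how unequal the valuations must be for each effect to occur.

### 1.1 Model

Travel is instantaneous and vehicles are not repositioned. All trips out of $i$ cost $p_i$. A rider from $i$ goes to $j$ with probability $Q_{ij}$, independently of the rider's valuation. The matrix $Q$ is irreducible, may have $Q_{ii}>0$, and has stationary distribution $v$. Put

$$x_i:=\frac{v_i}{\lambda_i},\qquad T(x):=\frac{h_K(x)}{h_{K-1}(x)},\qquad \bar p:=\sum_i v_ip_i .$$

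By the product form of Gordon and Newell (1967), a vehicle is available at $i$ with probability $x_i/T$, so trips leave $i$ at rate $v_i/T$. We call $T$ the *cycle time*. Then

$$\mathcal R=\frac{\bar p}{T},\qquad S_i=\frac{v_i(b_i-p_i)}{2\Lambda_iT}. \tag{1.1}$$

Both are zero if some $\lambda_i$ is zero. They are continuous in $p$, since $T\ge\max_i x_i$.

Following Cohen et al. (2022) and Elmachtoub and Kim (2026), fairness at level $\alpha\in[0,1]$ requires $\max_ip_i-\min_ip_i\le(1-\alpha)\Delta$, where $\Delta$ is the gap at the unconstrained optimum. The revenue maximizer $p(\alpha)$ is unique by Lemma A.1, and $\mathcal R(\alpha)$, $S_i(\alpha)$, and $\mathcal W(\alpha)$ are evaluated there. The uniform fare is $P$, so $p(1)=P\mathbf 1$. If $\Delta>0$, then $\mathcal R(\alpha)>\mathcal R(1)$ for every $\alpha<1$.

### 1.2 Result

Let $z_K\in(1,2)$ be the positive root of $z^{K+1}=1+z+\dots+z^K$, and put

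$$\beta_K:=\frac{z_K}{2(z_K-1)} .$$

Since $2-z_K=z_K^{-K-1}$, we have $\beta_K=1+(1+o(1))\,2^{-K-2}$. We read $K/(K-1)$ as $\infty$ when $K=1$. Proofs are in Appendix A.

**Theorem 1.1 (Lower bounds).** *Consider any network of Section 1.1 with $\Delta>0$.*

*(i) If $\beta\le K/(K-1)$, then for every $\alpha<1$ some fare is strictly below $P$.*

*(ii) If $\beta\le1+1/(2K)$, then for every $\alpha<1$ some location has $S_i(\alpha)>S_i(1)$. If moreover no fare in $p(\alpha)$ is zero, then*

$$\max_i\frac{S_i(\alpha)}{S_i(1)}\ \ge\ \frac{\mathcal R(\alpha)}{\mathcal R(1)} .$$

*(iii) If $\beta\le1+1/(2K)$, then for all $\alpha<1$ close to $1$ some fare is strictly above $P$.*

*(iv) If $\beta\le\beta_K$, then for every $\alpha<1$ some fare is strictly above $P$.*

**Theorem 1.2 (Matching examples).** *Fix $K\ge1$ and $\beta>1$. In each case below there is a network of Section 1.1 with $N=2$, valuation ratio $\beta$, and $\Delta>0$ that has the stated property.*

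*(i) If $\beta>K/(K-1)$, both fares are strictly above $P$ for all $\alpha<1$ close to $1$.*

*(ii) If $\beta>1+1/(2K)$, both locations have $S_i(\alpha)<S_i(1)$ for all $\alpha<1$ close to $1$.*

*(iii) If $\beta>1+1/(2K)$, both fares are strictly below $P$ for all $\alpha<1$ close to $1$.*

*(iv) If $\beta>\beta_K$, both fares are strictly below $P$ for some $\alpha<1$.*

The thresholds are therefore exact for every fleet size, and adding locations does not lower them. The table gives rounded values.

| Threshold on $\beta$ | $K=1$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|---|---|
| Every fare rises | $\infty$ | 2 | 1.5 | 1.25 | 1.111 |
| Every location loses | 1.5 | 1.25 | 1.167 | 1.1 | 1.05 |
| Every fare falls, for $\alpha$ near 1 | 1.5 | 1.25 | 1.167 | 1.1 | 1.05 |
| Every fare falls, for some $\alpha$ | 1.309 | 1.096 | 1.039 | 1.008 | 1.0002 |

When every fare falls, $T$ falls too, so by (1.1) the platform and the riders at every location all gain. The last row of the table is exponentially close to one because a large discount can nearly double a location's demand rate. This can divide that location's influence on the cycle time by about $2^K$.

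The examples of Theorem 1.2 send most trips from location 1 back to location 1, as when a location is a large zone. Section 3 shows that in parts (i)–(iii) the order $1/K$ of $\beta-1$ is also attained without such trips.

The assumption of one fare per location cannot be dropped. Take one vehicle, arcs $(1,1),(1,2),(2,1)$ with arrival rates $1,\varepsilon,\varepsilon^2$, and all valuations uniform on $[0,1]$. The best uniform fare is $1/2$. Now allow trip-specific fares with a gap of $1/4$. The fares $(3/4,1,3/4)$ earn $3/16$, whereas any fares with $p_{12}\le7/8$ earn $O(\varepsilon)$. For small $\varepsilon$, all optimal fares therefore exceed $5/8$, although $\beta=1$. We make no claim about positive travel times or repositioning.

## 2 How fast can a bottleneck move?

A fare change moves the bottleneck of the network, and this changes the best fares elsewhere. Theorem 1.1 rests on a sharp limit to this effect. Proofs for this section are in Appendix B.

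### 2.1 Setting

Write $\delta_i:=x_i\,\partial/\partial x_i$, and define the *bottleneck share* of location $i$ by

$$\eta_i:=\delta_i\ln T .$$

Since $T$ is homogeneous of degree one, the shares are homogeneous of degree zero and sum to one.

Earlier work bounds the curvature of such functions from below. Sra (2018) proves convexity inequalities for $h_k$ and $h_k/h_1$. Sra (2026, Theorem 2.1) proves that $T$ is convex, a fact that we use. Elmachtoub and Shi (2026) use the same ratio of normalizing constants to write static pricing as a convex program. We need a bound in the opposite direction, and we know of no earlier one.

### 2.2 Result

**Theorem 2.1 (Supermodularity of the cycle time).** *Let $N\ge2$ and $K\ge1$. On $(0,\infty)^N$:*

*(i) Each $\eta_iT^K$ is positive and nondecreasing in every coordinate. In particular, $T^K$ is supermodular.*

*(ii) $T^K$ is a concave function of $(x_1^K,\dots,x_N^K)$.*

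*(iii) For $0<q<K$, the function $T^q$ is not supermodular.*

Part (i) says that when a slowdown raises the cycle time by a factor $\tau$, no bottleneck share shrinks by more than the factor $\tau^K$.

For two locations we need finer information. Put $\rho:=x_1/x_2$ and

$$\sigma:=\frac{d\ln(\eta_1/\eta_2)}{d\ln\rho},\qquad\text{so that}\qquad \delta_1\eta_1=\delta_2\eta_2=-\delta_1\eta_2=-\delta_2\eta_1=\sigma\eta_1\eta_2 . \tag{2.1}$$

**Lemma 2.2 (Two locations).** *The function $\sigma$ depends only on $|\ln\rho|$ and is nondecreasing in it. It equals $(2K+1)/3$ at $\rho=1$ and tends to $K$ as $|\ln\rho|\to\infty$. In particular, $\rho\mapsto\eta_1$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. If $K=3$ and $1/6<\eta_1<5/6$, then $\sigma<2.45$.*

The ratio $\eta_1/\eta_2$ equals $\rho$ times the exchange rate of Kim (2026, Lemma B.1). That lemma gives $\sigma>1$ for $K\ge2$, and Lemma 2.2 gives the exact range.

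## 3 The two-location benchmark with several vehicles

We now take $N=2$ and $Q_{12}=Q_{21}=1$, so $v=(\frac12,\frac12)$. For $K=1$ this is the model of Kim (2026, Section 1). How many vehicles does it take to break that classification? As there, we study

$$\mathcal D\Phi:=\lim_{\varepsilon\downarrow0}\frac{\Phi(1-\varepsilon)-\Phi(1)}{\varepsilon},\qquad \Phi\in\{p_1,p_2,S_1,S_2,\mathcal W\}.$$

The proof of the following theorem is in Appendix C.

**Theorem 3.1 (Fleet thresholds).** *In the two-location benchmark, let $b_2\ge b_1$ and $\Delta>0$.*

*(i) If $K\le2$, then $\mathcal Dp_1\cdot\mathcal Dp_2<0$. Some instance has $\mathcal Dp_1,\mathcal Dp_2>0$ if and only if $K\ge3$. Some instance has $\mathcal Dp_1,\mathcal Dp_2<0$ if and only if $K\ge4$.*

*(ii) Every instance lies in exactly one of the following regimes.*

| | $\mathcal D\mathcal W$ | $\mathcal DS_1$ | $\mathcal DS_2$ |
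|---|---|---|---|
| (a) | $>0$ | $>0$ | $\ge0$ |
| (b) | $\ge0$ | $>0$ | $<0$ |
| (c) | $<0$ | $\ge0$ | $<0$ |
| (d) | $<0$ | $<0$ | $<0$ |
| (e) | $>0$ | $\le0$ | $>0$ |
| (f) | $\ge0$ | $\le0$ | $<0$ |

*For every $K$, each of (a)–(e) holds with strict signs on a nonempty open set of parameters. The same is true of (f) when $K\ge4$, while (f) is impossible when $K\le3$.*

*(iii) Let $K\ge5$ and $\frac{2K+1}{2K-5}<\beta<3$. Some instance with $b_2/b_1=\beta$ has both fares strictly below $P$ at every $\alpha<1$. Another has both fares strictly above $P$ at every $\alpha<1$.*

Regimes (a)–(e) are Kim's, except that we assign the border case $\mathcal DS_1=0$ to (e). In the new regime (f), welfare can rise while riders at both locations lose. Kim finds Pareto improvements when $b_2>2b_1$. Part (iii) produces them with $b_2/b_1=1+O(1/K)$, and Theorem 1.1 shows that this order is the smallest possible for a little differentiation to move both fares in one direction.

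The mechanism is easiest to see in the large-fleet limit, where trips leave each location at rate $\min\{\lambda_1,\lambda_2\}$. Let $(b_1,b_2)=(1,2)$. If $(\Lambda_1,\Lambda_2)=(11,2)$, the uniform fare is $0.9$ and the unconstrained fares are $(0.875,0.625)$. If $(\Lambda_1,\Lambda_2)=(7,4)$, the uniform fare is $0.6$ and the unconstrained fares are $(2/3,5/6)$. In both cases the uniform fare is pinned to the one price that balances the two flows. A second price lets the platform keep them balanced at a different volume, so both fares move together.

# Appendices

## A Proofs for Section 1

We use Theorem 2.1, Lemma 2.2, and the convexity of $T$. Their proofs in Appendix B do not depend on this appendix. The first lemma follows the argument of Kim (2026, Lemma A.1).

**Lemma A.1 (Existence and uniqueness).** *If $\mathcal R(p')>\mathcal R(p)>0$, then $\nabla\mathcal R(p)\cdot(p'-p)>0$. At each fairness level the maximizer is unique and has $p_i<b_i$ for all $i$. Moreover $p(\alpha)\to P\mathbf 1$ as $\alpha\uparrow1$, and if $\Delta>0$, then $\mathcal R(\alpha)>\mathcal R(1)$ for all $\alpha<1$.*

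*Proof.* The function $T$ is convex and strictly increasing, and $x_i$ is strictly convex in $p_i$. Hence, for $R>0$, the function $f_R:=\bar p-RT$ is strictly concave where all demand rates are positive.

If $R=\mathcal R(p)$, then $f_R(p)=0<f_R(p')$ and $\nabla f_R(p)=T\nabla\mathcal R(p)$. This gives the first claim. A maximizer exists by compactness and has positive revenue $R$. Every maximizer also maximizes $f_R$ on the feasible set, so it is unique. Compactness and uniqueness give the limit as $\alpha\uparrow1$.

Finally, let $\Delta>0$ and $R=\mathcal R(1)$. Then $f_R$ vanishes at $P\mathbf 1$ and is positive at $p(0)$. It is therefore positive at $(1-\alpha)p(0)+\alpha P\mathbf 1$, which is feasible at level $\alpha$. □

In particular, a feasible point with positive revenue is optimal if no feasible direction has a positive derivative.

**Notation.** Let $x^0$ be the value of $x$ at $P\mathbf 1$, and let $e_i:=P/(b_i-P)$ be the price elasticity there. For $r\in(0,\infty)^N$, let $\eta_i(r)$ be the share at $rx^0$, and put

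$$\tau(r):=\frac{T(rx^0)}{T(x^0)},\qquad F:=\tau^K,\qquad Y_i:=\eta_iF,\qquad G(r):=\sum_i\eta_i(r)e_ir_i .$$

Then $\sum_iY_i=F$, each $Y_i$ is nondecreasing by Theorem 2.1, and $G$ is homogeneous of degree one. A fare vector $p$ corresponds to $r_i=(b_i-P)/(b_i-p_i)$, and (1.1) gives

$$\frac{\mathcal R(p)}{\mathcal R(P\mathbf 1)}=\frac{\bar p}{P\tau},\qquad \frac{S_i(p)}{S_i(P\mathbf 1)}=\frac1{r_i\tau},\qquad P\,\frac{\partial\ln\mathcal R}{\partial p_i}=\frac{Pv_i}{\bar p}-\eta_ie_ir_i . \tag{A.1}$$

**Lemma A.2 (First-order conditions).**

*(i) At $p=p(\alpha)$ we have $G(r)\ge P/\bar p$, with equality if no fare is zero. Also $\sum_i\eta_i(r)\,b_i/(b_i-p_i)\le2$.*

*(ii) We have $\sum_i\eta_i(\mathbf 1)e_i=1$, $P\ge\frac12\min_ib_i$, and $e_i\ge1/(2\beta-1)$ for all $i$. The last inequality is strict if $\beta>1$.*

*Proof.* (i) Adding a small constant to all fares preserves feasibility. So does subtracting one, if no fare is zero. Summing the last identity of (A.1) over $i$ gives the claim about $G$. Multiplying all fares by a factor below one also preserves feasibility. Hence $\sum_ip_i\,\partial_i\ln\mathcal R\ge0$, i.e., $\sum_i\eta_ip_i/(b_i-p_i)\le1$. Now add $\sum_i\eta_i=1$.

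(ii) Apply (i) at $\alpha=1$, where $P>0$. Since the shares are positive, $\max_ie_i\ge1$, strictly if $\beta>1$. This says $P\ge\frac12\min_ib_i$, strictly if $\beta>1$, and the bound on $e_i$ follows. □

The next lemma bounds $G$ when all fares move in one direction.

**Lemma A.3 (Comparison with the uniform fare).** *Let $0\le\underline e\le\min_ie_i$, and put $c:=1-\underline e$ and $w_i:=e_i-\underline e$.*

*(i) For every $r$, $\tau(r)\le\sum_i\eta_i(r)r_i$.*

*(ii) If $r\ge\mathbf 1$, then $G(r)\ge\tau(r)^{\underline e-Kc}$.*

*(iii) Let $r\le\mathbf 1$, and let $r_0\in(0,1)$ satisfy $r_0^K(1-\underline e\,r_0)\ge c$. With $\tilde r_i:=\max\{r_i,r_0\}$,*

$$F(r)\big(1-G(r)\big)\ \ge\ \sum_iY_i(\mathbf 1)\Big[w_i(1-r_i)-cK\ln\frac{\tilde r_i}{r_i}\Big]. \tag{A.2}$$

*Proof.* By Lemma A.2(ii), $\sum_iY_i(\mathbf 1)w_i=c\ge0$.

(i) The tangent inequality for $T$ at $rx^0$, together with Euler's identity, gives $1/\tau\ge\sum_i\eta_i(r)/r_i$. By Jensen's inequality this is at least $1/\sum_i\eta_i(r)r_i$.

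(ii) By (i) and the monotonicity of $Y_i$,

$$FG=\underline e\sum_iY_i(r)r_i+\sum_iY_i(r)w_ir_i\ \ge\ \underline e\,F\tau+c .$$

So $G\ge\underline e\,\tau+c\,\tau^{-K}$. The weighted AM–GM inequality gives the claim.

(iii) The convex function $t\mapsto ct^{-K}+\underline e\,t$ is at most one at $t=r_0$ and at $t=1$. Hence $1-\underline e\,r_i\ge1-\underline e\,\tilde r_i\ge c\,\tilde r_i^{-K}$. Using $Y_i(r)\le Y_i(\mathbf 1)$,

$$F(r)\big(1-G(r)\big)=\sum_iY_i(r)\big(1-\underline e\,r_i-w_ir_i\big)\ \ge\ c\sum_iY_i(r)\tilde r_i^{-K}-\sum_iY_i(\mathbf 1)w_ir_i .$$

Put $r_i':=r_i/\tilde r_i\le1$. By Theorem 2.1(ii), $F$ is concave and homogeneous of degree one in the variables $r_i^K$. Its tangent inequality at $r$ reads $F(r')\le\sum_iY_i(r)\tilde r_i^{-K}$.

Next, $r_i\,\partial F/\partial r_i=KY_i\le KY_i(\mathbf 1)$ along the path $t\mapsto((r_i')^t)_i$, $0\le t\le1$. Integrating gives

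$$F(r')\ \ge\ 1-K\sum_iY_i(\mathbf 1)\ln\frac{\tilde r_i}{r_i}.$$

Combining the three inequalities and substituting $c=\sum_iY_i(\mathbf 1)w_i$ for the constant term gives (A.2). □

*Proof of Theorem 1.1.* Let $p=p(\alpha)$ with $\alpha<1$. Then $p\ne P\mathbf 1$. In each part, Lemma A.2(ii) shows that the chosen $\underline e$ is at most $\min_ie_i$.

(i) Take $\underline e=(K-1)/(K+1)$, so that $\underline e-Kc=-1$. Suppose $p\ge P\mathbf 1$. Then no fare is zero and $r\ge\mathbf 1$, so $P/\bar p=G(r)\ge1/\tau$. By (A.1), $\mathcal R(\alpha)\le\mathcal R(1)$, contradicting Lemma A.1.

(ii) Take $\underline e=K/(K+1)$, so that $\underline e-Kc=0$. Let $\mu:=\max_iS_i(\alpha)/S_i(1)$. By (A.1), $\mu\tau r\ge\mathbf 1$. Lemma A.3(ii) then gives $\mu\tau G(r)=G(\mu\tau r)\ge1$. If no fare is zero, then $G(r)=P/\bar p$, and

$$\mu\ \ge\ \frac{\bar p}{P\tau}=\frac{\mathcal R(\alpha)}{\mathcal R(1)}>1 .$$

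Suppose instead that $p_j=0$. Since $\beta\le3/2$, every $i$ has $(b_i-P)/b_i\le1-1/(2\beta)\le2/3$. Thus $r_j\le2/3$. By Lemmas A.3(i) and A.2(i),

$$\tau\le\sum_i\eta_i(r)\frac{b_i-P}{b_i-p_i}\le\frac23\cdot2=\frac43 .$$

Hence $S_j(\alpha)/S_j(1)=1/(r_j\tau)\ge9/8$.

(iii) Suppose $p\le P\mathbf 1$. Then $r\le\mathbf 1$ and $G(r)\ge P/\bar p>1$. For a contradiction, it suffices to show that the right side of (A.2) is nonnegative.

Take $\underline e=\min_ie_i$, which is strictly larger than $K/(K+1)$ by Lemma A.2(ii). The function $t^K(1-\underline e\,t)$ equals $c$ at $t=1$ and has negative derivative there. So an admissible $r_0<1$ exists. For $\alpha$ close to one, all $r_i\ge r_0$, and the logarithms in (A.2) vanish.

(iv) Again suppose $p\le P\mathbf 1$, and write $z=z_K$. Take $\underline e=z-1=1/(2\beta_K-1)$ and $r_0=1/z$. Then $c=2-z=z^{-K-1}=r_0^K(1-\underline e\,r_0)$, so $r_0$ is admissible. Also $z^{K+1}=1+\dots+z^K\ge K+1$, which gives $\underline e\ge Kc$.

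The bracket in (A.2) is nonnegative if $r_i\ge r_0$. Let $r_i<r_0$. Since $p_i\ge0$, we have $r_i\ge1/(1+e_i)=1/(z+w_i)$. Hence $\ln(r_0/r_i)\le w_i/z$, while $1-r_i>\underline e/z$. The bracket is therefore at least $w_i(\underline e-Kc)/z\ge0$. As in (iii), this is a contradiction. □

**Two locations.** Let $N=2$, $b_2\ge b_1$, and let $v$ be arbitrary. At the uniform fare, put

$$m_i:=1/e_i,\qquad s_i:=\eta_ie_i,\qquad\theta:=s_1-v_1=v_2-s_2,\qquad X:=(1+\sigma)s_1s_2(e_1-e_2)\ge0 .$$

Then $m_1\le1\le m_2$ and $s_1+s_2=s_1m_1+s_2m_2=1$.

Conversely, all positive $m_i$ and $s_i$ satisfying these relations arise, for any prescribed positive probability vector $v$. Take any irreducible $Q$ with stationary distribution $v$, and set $b_i=1+m_i$. Use Lemma 2.2 to choose $\Lambda$ so that $\eta_1=s_1m_1$ at the common fare $1$. The first-order condition holds there, so $P=1$ by Lemma A.1.

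Since $\eta_1(e_1-e_2)=1-e_2$ and $\eta_2(e_1-e_2)=e_1-1$,

$$m_1X=(1+\sigma)s_2(1-e_2),\qquad m_2X=(1+\sigma)s_1(e_1-1). \tag{A.3}$$

Define

$$H_1:=v_1+s_1+m_2X,\qquad H_2:=v_2+s_2-m_1X,\qquad H:=H_1+H_2=2+(m_2-m_1)X,$$

$$\widehat S_1:=m_1(\theta-X)+H_2,\qquad \widehat S_2:=m_2(\theta-X)-H_1,\qquad \widehat W:=4H\theta+\widehat S_1+\widehat S_2 .$$

Note that $H_1>0$, $H>0$, and

$$e_1\widehat S_1-e_2\widehat S_2=e_1(v_2+s_2)+e_2(v_1+s_1)>0 . \tag{A.4}$$

The next lemma extends the expansion in Kim (2026, Lemma A.3) to all $K$ and $v$. The operator $\mathcal D$ is defined in Section 3.

**Lemma A.4 (The expansion).** *We have $\Delta>0$ if and only if $\theta\ne0$. In that case $(\mathcal Dp_1,\mathcal Dp_2)$ is a positive multiple of $\theta(-H_2,H_1)$, and $\mathcal DS_i$ has the sign of $\theta\widehat S_i$. If $v=(\frac12,\frac12)$, then $\mathcal D\mathcal W$ has the sign of $\theta\widehat W$.*

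*Proof.* By (A.1), $P\nabla\ln\mathcal R=\theta(-1,1)$ at $P\mathbf 1$. The first claim follows from Lemma A.1.

Let $\Gamma:=P(\partial_1+\partial_2)\ln\mathcal R=P/\bar p-G$. By (2.1) and (A.3), at $P\mathbf 1$,

$$-P\,\partial_j\Gamma=v_j+s_je_j+\sigma s_j(e_j-1)=H_j .$$

Since $H>0$, the solutions of $\Gamma=0$ near $P\mathbf 1$ form a smooth curve $p^\gamma$, parametrized by $\gamma=p_2-p_1$. At $\gamma=0$ its derivative is $(-H_2,H_1)/H$.

Let $\gamma$ be small and have the sign of $\theta$. Then the gradient of $\mathcal R$ at $p^\gamma$ is a positive multiple of $\theta(-1,1)$. By Lemma A.1, $p^\gamma$ is optimal when the allowed gap is $|\gamma|$. Hence $\mathcal D=\operatorname{sign}(\theta)\,\Delta\,d/d\gamma$.

At $\gamma=0$ we have $-P\,d\ln T/d\gamma=(s_1H_2-s_2H_1)/H=(\theta-X)/H$. So (1.1) gives

$$\frac{d(\Lambda_iS_i)}{d\gamma}=\frac{v_i\widehat S_i}{2TH},\qquad\frac{d\mathcal R}{d\gamma}=\frac\theta T .$$

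For $v=(\frac12,\frac12)$, these add up to $d\mathcal W/d\gamma=\widehat W/(4TH)$. □

*Proof of Theorem 1.2.* Put $E:=1/(2\beta-1)\in(0,1)$.

*Parts (i)–(iii).* Let $\omega:=(K+1)(1-E)$. Then $\omega>1$ exactly when $\beta>1+1/(2K)$, and $\omega>2$ exactly when $\beta>K/(K-1)$.

Let $m_1\uparrow1$ with $m_2=\beta(1+m_1)-1$, so that the valuation ratio is $\beta$. Then $s_2=(1-m_1)/(m_2-m_1)\to0$ and $e_2\to E$. Also $\eta_2\to0$, so $\sigma\to K$. Fix $a>0$ with $a\neq1$, set $v_2=as_2$, and let both rows of $Q$ equal $v$. Then $\theta=(a-1)s_2$, and (A.3) gives

$$\frac{H_2}{s_2}\to a+1-\omega,\qquad\frac{\widehat S_1}{s_2}\to2(a-\omega).$$

We apply Lemma A.4 with $m_1$ close to one.

- If $\omega>2$, take $1<a<\omega-1$. Then $\theta>0>H_2$, and both fares rise.
- If $\omega>1$, take $1<a<\omega$. Then $\theta>0>\widehat S_1$, and $\widehat S_2<0$ by (A.4). Both locations lose.
- If $\omega>1$, take $0<a<\min\{1,\omega-1\}$. Then $\theta<0$ and $H_2<0$, and both fares fall.

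*Part (iv).* Take $(b_1,b_2)=(1,\beta)$ and $v_2=\varepsilon^{K+1}$, with both rows of $Q$ equal to $v$. Choose $\Lambda$ so that $x_1=1/(1-p_1)$ and $x_2=\varepsilon/(\beta-p_2)$. Since $T=x_1+x_2^K/h_{K-1}$,

$$\ln\mathcal R=\ln\big(p_1(1-p_1)\big)-\varepsilon^K\Big(\frac{1-p_1}{\beta-p_2}\Big)^K+O(\varepsilon^{K+1})$$

as $\varepsilon\downarrow0$. The expansion holds with its derivatives, uniformly on compact subsets of the open price box.

Fix $\gamma\in[0,\frac12)$ and put $t_\gamma:=1/(2\beta-1+2\gamma)$. On the line $p_2=p_1-\gamma$, the implicit function theorem gives a stationary point with

$$p_1=\frac12+\frac K4\,\varepsilon^K\,t_\gamma^K(1-t_\gamma)+O(\varepsilon^{K+1}). \tag{A.5}$$

For small $\varepsilon$ we have $\partial_2\ln\mathcal R<0$ there, so the gradient is a positive multiple of $(1,-1)$. The point is therefore optimal when the allowed gap is $\gamma$. It is not the unconstrained optimum, so $\gamma<\Delta$ and the point is $p(1-\gamma/\Delta)$. For $\gamma=0$, its first coordinate is $P$.

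The coefficient $t_\gamma^K(1-t_\gamma)$ equals $E^K(1-E)$ at $\gamma=0$. It tends to $E^K/(1+E)^{K+1}$ as $\gamma\uparrow\frac12$. Now $\beta>\beta_K$ means $1<1+E<z_K$. On the interval $(1,z_K)$ we have $t^{K+1}<1+t+\dots+t^K$, i.e., $t^{K+1}(2-t)>1$. Thus $(1+E)^{K+1}(1-E)>1$, and the limiting coefficient is the smaller one. For $\gamma$ close to $\frac12$, and then $\varepsilon$ small, (A.5) gives $p_2<p_1<P$. □

## B Proofs for Section 2

**Convexity of $T$.** For completeness, we recall the cyclic-network argument used by Sra (2026). Start $K$ jobs at station 1 of a cycle of $N$ stations, with service times $x_i\xi_{i,n}$, where the $\xi_{i,n}$ are independent standard exponentials. The time of the $n$-th departure from station $i$ satisfies

$$C_{i,n}=\max\{C_{i,n-1},C_{i-1,n}\}+x_i\xi_{i,n}.$$

Here $C_{0,n}:=C_{N,n-K}$, and terms with a nonpositive second index are zero. By induction, each $C_{i,n}$ is convex in $x$. The throughput of the cycle is $1/T(x)$, so $C_{1,n}/n\to T(x)$ almost surely. Hence $T$ is convex.

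**Schur polynomials.** We use two published facts on the Schur polynomials $s_\lambda$.

1. For $a\ge\ell\ge0$, the Jacobi–Trudi identity gives $s_{(a,\ell)}=h_ah_\ell-h_{a+1}h_{\ell-1}$, and this polynomial is positive on $(0,\infty)^N$ (Macdonald, 1995, Chapter I). In particular, $h_{k-1}/h_k$ is increasing in $k\ge0$.
2. If $\mu\subseteq\lambda$ are partitions with at most $N$ parts, then $s_\lambda/s_\mu$ is nondecreasing in each coordinate on $(0,\infty)^N$. This is Proposition 1.11 in the arXiv version of Khare and Tao (2021), who derive it from Lam et al. (2007).

*Proof of Theorem 2.1.* We first express all shares through one function. We then prove the inequality at the slowest location, and transfer it to the others by symmetry of second derivatives.

*Step 1: a formula for the shares.* The generating function $\sum_kh_kt^k=\prod_i(1-x_it)^{-1}$ gives

$$L_i^k:=\delta_i\ln h_k=\frac1{h_k}\sum_{n=1}^kx_i^nh_{k-n},\qquad\sum_iL_i^k=k .$$

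Write $\chi_\ell:=s_{(K-1,\ell)}$ for $0\le\ell\le K-1$. By Fact 1,

$$\eta_i=L_i^K-L_i^{K-1}=\frac1{h_Kh_{K-1}}\sum_{\ell=0}^{K-1}x_i^{K-\ell}\chi_\ell(x)>0 . \tag{B.1}$$

Thus $Y_i:=\eta_iT^K$ equals $U(x_i,x)$, where

$$U(y,x):=\frac{h_K(x)^{K-1}}{h_{K-1}(x)^{K+1}}\sum_{\ell=0}^{K-1}y^{K-\ell}\chi_\ell(x).$$

Fix $x$, and let $\Psi_j(y):=\delta_j\ln U(y,x)$, with $y$ held fixed in the differentiation. Since $U$ increases in $y$,

$$\delta_jY_i=Y_i\Psi_j(x_i)\quad(i\ne j),\qquad\delta_jY_j\ge Y_j\Psi_j(x_j). \tag{B.2}$$

*Step 2: $\Psi_j$ is nonincreasing.* By Fact 2, the sequence $a_\ell:=\delta_j\ln\chi_\ell$ is nondecreasing in $\ell$, and $a_0=L_j^{K-1}$. We have

$$\Psi_j(y)=(K-1)L_j^K-(K+1)L_j^{K-1}+\mathbb E_y[a_\ell],$$

where $\mathbb E_y$ gives $\ell$ a weight proportional to $y^{K-\ell}\chi_\ell$. The derivative of $\mathbb E_y[a_\ell]$ in $\ln y$ is the covariance of $K-\ell$ and $a_\ell$, which is nonpositive. So $\Psi_j$ is nonincreasing. Since $a_\ell\ge a_0$, we also have

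$$\Psi_j(y)\ge(K-1)L_j^K-KL_j^{K-1}. \tag{B.3}$$

*Step 3: the slowest location.* Relabel so that $x_1=\max_ix_i$. We show that the right side of (B.3) is nonnegative for $j=1$. It is zero for $K=1$, so let $K\ge2$.

The ratio $L_i^k/L_1^k$ is the mean of $(x_i/x_1)^n$ under the weights $x_1^nh_{k-n}$, $n\ge1$. Passing from $k=K$ to $k=K-1$ multiplies these weights by $h_{K-1-n}/h_{K-n}$, $1\le n\le K$. This factor is nonincreasing in $n$ by Fact 1, and so is $(x_i/x_1)^n$. Chebyshev's covariance inequality gives

$$\frac{L_i^{K-1}}{L_1^{K-1}}\ \ge\ \frac{L_i^K}{L_1^K}.$$

Summing over $i$ yields $(K-1)/L_1^{K-1}\ge K/L_1^K$. Hence $\Psi_1(y)\ge0$ for all $y>0$.

*Step 4: the other locations.* Since $Y_i=\delta_iT^K/K$, we have $\delta_jY_1=\delta_1Y_j$. For $j\ne1$, (B.2) and Step 3 then give

$$Y_1\Psi_j(x_1)=Y_j\Psi_1(x_j)\ge0 .$$

By Step 2, $\Psi_j(x_i)\ge\Psi_j(x_1)\ge0$ for every $i$. With (B.2), this shows $\delta_jY_i\ge0$ for all $i$ and $j$, which proves (i).

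*Part (ii).* Regard $T^K$ as a function $f$ of $u_i=x_i^K$. It is homogeneous of degree one, so $\sum_jf_{ij}u_j=0$. By (i), $f_{ij}\ge0$ for $i\ne j$. Therefore, for every vector $\zeta$,

$$\sum_{i,j}f_{ij}\zeta_i\zeta_j=-\sum_{i<j}f_{ij}u_iu_j\Big(\frac{\zeta_i}{u_i}-\frac{\zeta_j}{u_j}\Big)^2\le0 .$$

*Part (iii).* For $N=2$, (2.1) gives $\delta_1\delta_2T^q=qT^q\eta_1\eta_2(q-\sigma)$. By Lemma 2.2, whose proof below uses only (B.1), this is negative for large $\rho$ when $q<K$. For $N>2$, let the remaining coordinates tend to zero. □

*Proof of Lemma 2.2.* For $N=2$, $\chi_\ell=(x_1x_2)^\ell h_{K-1-\ell}$. With $Z'(\rho):=\sum_{a=1}^Ka\rho^{a-1}$, formula (B.1) becomes

$$\frac{\eta_1}{\eta_2}=\rho^{2K-1}\frac{Z'(1/\rho)}{Z'(\rho)} .$$

Taking the logarithmic derivative,

$$\sigma=2K+1-\frac{\sum_{a,b=1}^Kab(a+b)\rho^{a-b}}{\sum_{a,b=1}^Kab\,\rho^{a-b}} .$$

Fix $a-b=\pm j$ and put $n=K-j$. Summing over the $n$ pairs with this difference,

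$$\sum ab=\frac{n(n+1)(2K+1+j)}6,\qquad\sum ab(a+b)=\frac{n(n+1)K(K+1)}2 .$$

So $\sigma$ is the mean of the increasing function $2K+1-3K(K+1)/(2K+1+j)$ of $j\in\{0,\dots,K-1\}$. The weight of $j$ is a positive constant times $\cosh(jt)$, where $t=|\ln\rho|$.

The logarithmic derivative $j\tanh(jt)$ of this weight is nondecreasing in $j$, so the mean is nondecreasing in $t$. As $t\to\infty$, the weight concentrates on $j=K-1$, where the function equals $K$. At $\rho=1$, $\sigma=2K+1-2\sum a^2/\sum a=(2K+1)/3$. Since $\sigma\ge1$, the bijection follows.

For $K=3$ and $\rho=2$, the formulas give $\eta_1/\eta_2=88/17>5$ and $\sigma=457/187<2.45$. By symmetry, $1/6<\eta_1<5/6$ forces $1/2<\rho<2$, and the last claim follows. □

## C Proofs for Section 3

We use Lemma A.4 with $v=(\frac12,\frac12)$. Write $m:=m_1\in(0,1]$ and $s:=s_2\in(0,1)$. Every such pair arises from some instance, and it depends continuously on $(\Lambda,b)$. We have

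$$\theta=\tfrac12-s,\qquad\eta_1=(1-s)m,\qquad m_2=\frac{\eta_2}s,\qquad mX=(1+\sigma)s\Big(1-\frac s{\eta_2}\Big),$$

where $s\le\eta_2<1$. Using $m+m_2=2+2\theta(m_2-m)$, the quantities of Lemma A.4 become

$$H_2=\tfrac12+s-mX,\qquad \widehat S_1=\tfrac12+s+m\theta-2mX,$$

$$\widehat S_2=(m_2-1)\theta-1-2m_2X,\qquad\widehat W=(6+m+m_2)\theta-4X .$$

Eliminating $X$ and substituting $sm_2=1-(1-s)m$ gives

$$s\big(m\widehat W-2\widehat S_1\big)=(2u-1)(1-u),\qquad u:=(1+m)\theta<1 . \tag{C.1}$$

*Proof of Theorem 3.1(i).* Since $H_1>0$, the fares move in opposite directions if $H_2>0$. Both rise exactly when $H_2<0$ and $s<\frac12$. Both fall exactly when $H_2<0$ and $s>\frac12$. By Lemma 2.2, $\sigma\le K$, so

$$H_2>\varphi(s):=\tfrac12-Ks+(K+1)s^2 .$$

As $m\downarrow0$ with $s$ fixed, $\eta_2\to1$ and $\sigma\to K$, so $H_2\to\varphi(s)$.

For $K\le2$, the quadratic $\varphi$ has no real root. For $K\ge3$, $\varphi(3/8)=(41-15K)/64<0$, so both fares can rise. For $K=3$, $\varphi(s)=(1-2s)(1-4s)/2$ is positive when $s>\frac12$, so both fares cannot fall. For $K\ge4$, $\varphi(\frac12)=(3-K)/4<0$, so both can fall with $s$ slightly above $\frac12$. □

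*Proof of Theorem 3.1(ii).* *The list is complete.* The six regimes are mutually exclusive. If $\theta<0$, then $\widehat W<0$ and $\widehat S_2<0$. So $\mathcal D\mathcal W>0$ and $\mathcal DS_2>0$, which is (a) or (e).

Let $\theta>0$. If $\widehat S_2\ge0$, then $\widehat S_1>0$ by (A.4), and $\widehat W=4H\theta+\widehat S_1+\widehat S_2>0$. This is (a). If $\widehat S_2<0$, then (b), (c), (d), and (f) cover all signs of $\widehat W$ and $\widehat S_1$.

*Regimes (a)–(e) occur.* Strict signs persist under perturbation, so one instance of each suffices.

- For (a), fix $m_2=4$ and let $m\uparrow1$. Then $\theta\to\frac12$, $X\to0$, and $\widehat S_2\to\frac12$.
- For (b) and (e), note that $m=1$ gives $(\widehat W,\widehat S_1,\widehat S_2)=(8\theta,1,-1)$. Take $s=\frac14$ and $s=\frac34$, respectively, with $m$ slightly below one.
- For (c), take $m$ slightly below one. At $s=\frac12$ we have $\widehat W=-4X<0$ and $\widehat S_1>0>\widehat S_2$. Now decrease $s$ slightly.
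- For (d), fix $s=\frac38$ and let $m\downarrow0$. Then $\widehat S_1\to\frac78-\frac{15}{32}(K+1)<0$, while $\widehat W$ and $\widehat S_2$ tend to $-\infty$.

*Regime (f) occurs for $K\ge4$.* Here $\sigma\ge3$ by Lemma 2.2. Fix $m=\frac12$. At $s=\frac16$ we have $u=\frac12$ and

$$\widehat S_1=\tfrac56-\tfrac5{21}(1+\sigma)<0 .$$

As $s\downarrow0$, $\widehat S_1\to\frac34$. Let $s^*$ be the largest zero of $\widehat S_1$ in $(0,\frac16)$. There $u>\frac12$, so $\widehat W>0$ by (C.1). For $s$ slightly above $s^*$ we get $\widehat S_1<0<\widehat W$, and $\widehat S_2<0$ by (A.4).

*Regime (f) is impossible for $K\le3$.* It requires $\theta>0$ and $\widehat S_1\le0\le\widehat W$. By (C.1), $u\ge\frac12$, i.e., $m\theta\ge s$. This implies

$$s\le\tfrac14,\qquad\eta_1\ge\frac{2s(1-s)}{1-2s}>2s . \tag{C.2}$$

Together with $\widehat S_1\le0$, it also implies

$$2(1+\sigma)\,s\Big(1-\frac s{\eta_2}\Big)\ \ge\ \tfrac12+2s . \tag{C.3}$$

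We have $\sigma\le3$. If $\eta_2\le\frac16$, the left side of (C.3) is at most $8\cdot\eta_2/4\le\frac13$, which is too small. If $\eta_1\le\frac16$, then $s<\frac1{12}$ by (C.2), and the left side is below $8s<\frac12+2s$.

Otherwise $\sigma<2.45$ by Lemma 2.2, and $\eta_2\le(1-4s+2s^2)/(1-2s)$ by (C.2). Then (C.3) requires

$$(1+4s)(1-4s+2s^2)-\tfrac{69}5\,s(1-5s+4s^2)\le0 .$$

The left side equals

$$\Big(1-\frac{25s}4\Big)^2\Big(1-\frac{7s}5\Big)+\frac{s\,(8-125s+599s^2)}{80}.$$

This is positive on $(0,\frac14]$, because $125^2<4\cdot8\cdot599$. So (f) cannot hold. □

*Proof of Theorem 3.1(iii).* Let $d:=2(\beta-1)/(\beta+1)$. The assumption on $\beta$ says that $3/(K-1)<d<1$. Consider the continuous family of instances with $P=1$ and $m_2=\beta(1+m)-1$, for $m$ near $m^*:=1-d$. Along it,

$$s=\frac{1-m}{(\beta-1)(1+m)}$$

is strictly decreasing in $m$ and equals $\frac12$ at $m^*$. So $\theta$ changes sign at $m^*$. At that point $\eta_2=(1+d)/2$, and $\sigma\ge(2K+1)/3$ gives

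$$H_2\le1-\frac{(K+2)d}{3(1+d)}<0 .$$

The curve $p^\gamma$ in the proof of Lemma A.4 depends smoothly on $(\gamma,m)$. Hence both of its coordinates are strictly increasing in $\gamma$ on a neighbourhood of $(0,m^*)$.

At $m=m^*$ we have $\theta=0$, so $P\mathbf 1$ is the unique unconstrained maximizer. By compactness, the set $\{p:\mathcal R(p)\ge\mathcal R(P\mathbf 1)\}$ shrinks to $P\mathbf 1$ as $m\to m^*$. For $m\neq m^*$ close to $m^*$, every $p(\alpha)$ is therefore interior and close to $P\mathbf 1$. It satisfies $\Gamma=0$ by Lemma A.2, so it equals $p^\gamma$ for some small $\gamma$.

If $\alpha<1$, then $\mathcal R(\alpha)>\mathcal R(1)$, and Lemma A.1 gives $\theta\gamma>0$. Thus both coordinates of $p(\alpha)-P\mathbf 1$ have the sign of $\theta$, for every $\alpha<1$. Taking $m$ on either side of $m^*$ gives the two instances. □
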